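# Optimal Constants in Weighted CKP Inequalities for Rényi Divergence Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Rényi divergence powers of order $1<\alpha\le 2$, a weighted Pinsker-type inequality is proved with the optimal constant $\sqrt{2/\alpha}$. The weight enters through a weak moment norm, whose finiteness is also necessary. The main step is a product inequality for the total variation and Pearson–Vajda distances. For all $\alpha\ge1$, the best constant in the related bound for a fixed function with mean zero is found within absolute factors.

Contents:

1. Introduction
2. Optimal weighted bounds
3. Transport distances
4. Weak moments and Hölder-type inequalities
5. A two-point inequality
6. Proof of Theorems 2.1–2.2
7. Proof of Theorem 2.3
8. Proof of Theorem 2.4 (the case $\alpha\ge2$)
9. Proof of Theorem 2.4 (the case $1\le\alpha<2$)
10. Weights in $L^\beta$. Proof of Theorem 2.5

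## 1. Introduction

Fix a probability space $(E,\mathcal E,\mu)$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Given a probability measure $\nu$ with density $f=d\nu/d\mu$ and a measurable weight $w:E\to[0,\infty)$, put
$$\|w(\nu-\mu)\|_{\rm TV}=\int w\,|f-1|\,d\mu,\qquad D=\int f\log f\,d\mu .$$
For $w=1$, the first quantity is at most $\sqrt{2D}$, by the Csiszár–Kullback–Pinsker (CKP) inequality. Its extension to subgaussian weights is due to Bolley and Villani [8]:
$$\|w(\nu-\mu)\|_{\rm TV}\le\Big(1+\log\int e^{w^2}d\mu\Big)^{1/2}\sqrt{2D}.\tag{1.1}$$

When $w$ has only finitely many moments, a natural substitute for $D$ is the Rényi divergence power (Tsallis distance)
$$T_\alpha=\frac1{\alpha-1}\Big[\int f^\alpha d\mu-1\Big],\quad\alpha>1,\qquad T_1=D,$$
which is non-decreasing in $\alpha$. Throughout, $\beta=\alpha/(\alpha-1)$, and $\nu$ ranges over the probability measures with $T_\alpha<\infty$. For $1<\alpha\le2$, Bobkov and Duggal [6, Theorems 2.1–2.2] obtained
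$$\|w(\nu-\mu)\|_{\rm TV}\le4\beta^\beta\,\|w\|_{2\beta-2}\sqrt{T_\alpha},\tag{1.2}$$
$$\|w(\nu-\mu)\|_{\rm TV}\le\frac{16}3\,\|w\|_\beta\max\big\{\sqrt{T_\alpha},\,T_\alpha^{1/\alpha}\big\}.\tag{1.3}$$
For $\alpha\ge2$, their counterpart of (1.3) is the bound $3^\alpha\|w\|_\beta T_\alpha^{1/\alpha}$.

Behind (1.2) lies a problem studied by Bobkov and Ding [5]. For $u\in L^1(\mu)$ with mean zero, let $K\in[0,\infty]$ be the best constant such that
$$\Big|\int u\,d\nu\Big|\le K\sqrt{T_\alpha}\tag{1.4}$$
whenever the integral exists. Put
$$K_p(u)^{2p-2}=\sup_{r>0}\Big[r^{p-2}\int_{|u|\ge r}|u|^p\,d\mu\Big],\qquad p\ge2 .$$
According to [6, Theorem 2.3], which goes back to [5],
$$\tfrac14\beta^{-\beta}K_\beta(u)\le K\le2\beta^\beta K_\beta(u)\qquad(1<\alpha\le2),\tag{1.5}$$
$$\sqrt{2/\alpha}\,\|u\|_2\le K\le\|u\|_2\qquad(\alpha\ge2).\tag{1.6}$$

The constant in (1.2) blows up as $\alpha\to1$, so neither Pinsker's inequality nor (1.1) can be recovered from it. In contrast, for $w=1$ the sharp result is known from Gilardoni [11]:
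$$\|\nu-\mu\|_{\rm TV}^2\le\frac2\alpha\,T_\alpha,\qquad1\le\alpha\le2 .\tag{1.7}$$
Agrawal and Horel [1] describe optimal bounds of the type (1.4) implicitly, through a generalized cumulant function. Unweighted inequalities for a different family, the Bregman divergences of Tsallis entropies, are treated in [2].

## 2. Optimal Weighted Bounds

Our aim is to show that the constant in (1.7) persists for all admissible weights, once these are suitably normed. For $p\ge2$, define (with $0^0=1$)
$$N_p(u)^{2p-2}=\frac{(2p-2)^{2p-2}}{p^p\,(p-2)^{p-2}}\ \sup_{r>0}\Big[r^{p-2}\int(|u|-r)_+^p\,d\mu\Big].\tag{2.1}$$
We will see in Section 4 that $N_p$ is a norm, and that
$$K_p(u)\le N_p(u)\le\|u\|_{2p-2}.\tag{2.2}$$
In particular, $N_p(1)=1$ and $N_2(u)=\|u\|_2$. Optimality of constants is always understood over the class of all probability spaces.

**Theorem 2.1.** *If $1<\alpha\le2$, then*
$$\|w(\nu-\mu)\|_{\rm TV}\le\sqrt{\frac2\alpha}\;N_\beta(w)\sqrt{T_\alpha}.\tag{2.3}$$
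*In particular, (1.2) holds with $\sqrt{2/\alpha}$ in place of $4\beta^\beta$. In both inequalities this constant is optimal for each $\alpha$. If $N_\beta(w)=\infty$, no bound $\|w(\nu-\mu)\|_{\rm TV}\le C\sqrt{T_\alpha}$ with finite $C$ holds for all $\nu$.*

The proof rests on a strengthening of (1.7) which involves the Pearson–Vajda distance $\chi_\alpha=\int|f-1|^\alpha d\mu$.

**Theorem 2.2.** *If $1<\alpha\le2$, then*
$$\|\nu-\mu\|_{\rm TV}^{2-\alpha}\;\chi_\alpha\le\frac2\alpha\,T_\alpha,\tag{2.4}$$
*and the constant $2/\alpha$ is optimal.*

Since $\chi_\alpha\ge\|\nu-\mu\|_{\rm TV}^\alpha$, this implies (1.7). The relation (2.4) connects Pinsker's inequality at $\alpha=1$ with the identity $\chi_2=T_2$.

Next we turn to (1.5).

**Theorem 2.3.** *Let $1<\alpha\le2$ and $c_\alpha=\sqrt{(\alpha-1)\,2^{1-\alpha}}$. For any $u\in L^1(\mu)$ with mean zero, the best constant in (1.4) satisfies*
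$$c_\alpha N_\beta(u)\le K\le\sqrt{2/\alpha}\;N_\beta(u),\tag{2.5}$$
$$c_\alpha K_\beta(u)\le K\le\tfrac32\,K_\beta(u).\tag{2.6}$$
*For each $1<\alpha<2$, both constants in (2.5) and the lower constant in (2.6) are optimal.*

We do not determine the best upper constant in (2.6). It is at least $\sqrt{2/\alpha}$, so no absolute constant below $\sqrt2$ is possible.

Since $c_\alpha\to0$ as $\alpha\to1$, neither $K_\beta$ nor $N_\beta$ determines $K$ uniformly in $\alpha$. For that purpose, let $u^*$ be the non-increasing rearrangement of $|u|$ on $(0,1)$, and put
$$L_\alpha(u)=\sup_{2\le p\le\beta}\frac{N_p(u)}{\sqrt{p-1}}\qquad(1\le\alpha\le2),$$
$$L_\alpha(u)=\max\Big\{\sqrt{\tfrac2\alpha}\,\|u\|_2,\ \sup_{0<t\le1/\alpha}\frac1{\sqrt t}\int_0^tu^*(s)\,ds\Big\}\qquad(\alpha\ge2).$$
For $\alpha=1$, the supremum is over all finite $p\ge2$. Both formulas give $L_2(u)=\|u\|_2$.

**Theorem 2.4.** *For every $\alpha\ge1$,*
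$$\|w(\nu-\mu)\|_{\rm TV}\le4\,L_\alpha(w)\sqrt{T_\alpha}.\tag{2.7}$$
*For any $u\in L^1(\mu)$ with mean zero, the best constant in (1.4) satisfies*
$$\tfrac13\,L_\alpha(u)\le K\le4\,L_\alpha(u).\tag{2.8}$$

The two sides of (2.8) differ by the factor 12, compared with $8\beta^{2\beta}$ in (1.5) and $\sqrt{\alpha/2}$ in (1.6).

If $\mu$ has no atoms, every integrable weight has the form $w=|u|$ with $u$ of mean zero. The lower bounds of Theorems 2.3–2.4 then apply to the best constant in the weighted inequality as well.

At $\alpha=1$, Theorem 2.4 reduces to the known subgaussian criterion (cf. [7]) and recovers (1.1) within an absolute factor. Indeed, let $\ell=\log\int e^{w^2}d\mu$. Then $\mu\{w^2\ge\ell+t\}\le e^{-t}$, so
$$\|w\|_{2k}^2\le\ell+\Gamma(k+1)^{1/k}\le\ell+k,\qquad k\ge1 .$$
By (2.2), this gives $L_1(w)^2\le1+\ell$.

Our last statement, which is more elementary, concerns (1.3).

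**Theorem 2.5.** *a) If $1<\alpha\le2$, then*
$$\|w(\nu-\mu)\|_{\rm TV}\le\|w\|_\beta\Big[\Big(\frac2\alpha\,T_\alpha\Big)^{\alpha/2}+(\alpha-1)\,T_\alpha\Big]^{1/\alpha}.\tag{2.9}$$
*For $\alpha<2$, neither coefficient can be decreased, even if the other one is increased. Moreover, the best constant independent of $\alpha$ in (1.3) is $\sqrt2$.*

*b) If $\alpha\ge2$, then, with the optimal constant,*
$$\|w(\nu-\mu)\|_{\rm TV}\le(\alpha-1)^{1/\alpha}\,\|w\|_\beta\,T_\alpha^{1/\alpha}.\tag{2.10}$$

This amounts to sharpening the comparison of $\chi_\alpha$ with $T_\alpha$ from [4]. For $1<\alpha<2$, the Ricard–Xu inequality $\|f\|_\alpha^2\ge1+(\alpha-1)\|f-1\|_\alpha^2$ from [13] already improves (1.3). It gives the correct asymptotics as $T_\alpha\to0$, but not as $T_\alpha\to\infty$.

## 3. Transport Distances

Let $(E,\rho)$ be a Polish space, and let $W_p$ be the Kantorovich distance of order $p\ge1$. Fix $x_0\in E$ and put $w(x)=\rho(x,x_0)^p$. As in [8] and [6], we use the bound
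$$W_p^p(\mu,\nu)\le2^{p-1}\|w(\nu-\mu)\|_{\rm TV}$$
from [14, Proposition 7.10].

**Corollary 3.1.** *Let $1<\alpha<2$ and $\int w\,d\mu<\infty$. Then*
$$W_p^p(\mu,\nu)\le2^{p-1}N_\beta(w)\sqrt{2T_\alpha/\alpha}.$$
*A bound $W_p^p(\mu,\nu)\le C\sqrt{T_\alpha}$ with finite $C$ holds for all $\nu$ if and only if $\mu\{w\ge r\}=O(r^{2-2\beta})$ as $r\to\infty$.*

For $p=1$, an equivalent criterion was found in [5].

**Proof.** The first claim follows from (2.3). Since $\beta>2$, the tail condition gives $\int(w-r)_+^\beta d\mu=O(r^{2-\beta})$, hence $N_\beta(w)<\infty$.

Conversely, let $\nu$ be the normalized restriction of $\mu$ to $A=\{w\ge r\}$, assuming $\mu(A)>0$. By Minkowski's inequality,
$$r^{1/p}-\|w\|_1^{1/p}\le W_p(\mu,\nu)\le\big(C^2(\beta-1)\,\mu(A)^{1-\alpha}\big)^{1/(2p)}.$$
Since $(\alpha-1)(\beta-1)=1$, the tail condition follows. ∎

## 4. Weak Moments and Hölder-type Inequalities

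The next lemma explains the definition (2.1). It is a form, with exact constants, of the duality between the $K$- and $J$-methods of real interpolation [3]. Expressions of the form $r+c\|(u-r)_+\|_p$, which appear in the proof, are also familiar from robust optimization [10].

**Lemma 4.1.** *Let $p\ge2$ and $q=p/(p-1)$. Then $N_p(u)$ is the best constant $N$ in*
$$\int|u|\,h\,d\mu\le N\Big(\int h\,d\mu\Big)^{1-q/2}\Big(\int h^q\,d\mu\Big)^{1/2},\qquad0\le h\in L^q(\mu).\tag{4.1}$$
*In particular, $N_p$ is a norm. Moreover, (2.2) holds.*

**Proof.** The case $p=2$ is clear, so let $p>2$. Put $\theta=1-\frac q2=\frac{p-2}{2p-2}$ and $c=\theta^\theta(1-\theta)^{1-\theta}$. Then (2.1) reads
$$c\,N_p=\sup_{r>0}\,r^\theta\,\|(|u|-r)_+\|_p^{1-\theta}.$$
We use the arithmetic-geometric mean inequality
$$s+t\ge c^{-1}s^\theta t^{1-\theta}\qquad(s,t\ge0),\tag{4.2}$$
in which equality holds when $s/\theta=t/(1-\theta)$.

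Suppose that $0<N_p<\infty$ and $h\ne0$. By Hölder's inequality, for all $r>0$,
$$\int|u|h\,d\mu\le r\|h\|_1+\|(|u|-r)_+\|_p\|h\|_q\le r\|h\|_1+(cN_pr^{-\theta})^{\frac1{1-\theta}}\|h\|_q .$$
Choose $r$ so that the last two terms give equality in (4.2). Their sum is then $N_p\|h\|_1^\theta\|h\|_q^{1-\theta}$, which proves (4.1) with $N=N_p$.

Conversely, assume (4.1). We show that $N_p\le N$ and $K_p\le N$. By truncation and monotone convergence, we may take $u$ to be bounded.

For $h=(|u|-r)_+^{p-1}$ and $J=\int h^qd\mu=\int(|u|-r)_+^pd\mu$, (4.2) gives
$$\int|u|h\,d\mu=r\|h\|_1+J\ge c^{-1}r^\theta\|h\|_1^\theta J^{1-\theta}.$$
Hence $r^\theta J^{1/2-\theta}\le cN$. Since $\frac12-\theta=\frac1{2p-2}$, we get $N_p\le N$.

For $h=|u|^{p-1}1_{\{|u|\ge r\}}$ and $J=\int h^qd\mu=\int_{|u|\ge r}|u|^pd\mu$, we have $\|h\|_1\le J/r$. Thus $J\le N(J/r)^\theta J^{1/2}$, which gives $K_p\le N$.

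Finally, (4.2) implies $r^\theta(t-r)_+^{1-\theta}\le ct$ for $t\ge0$. Raising this to the power $2p-2$ and integrating with $t=|u|$, we obtain $N_p\le\|u\|_{2p-2}$. ∎

**Lemma 4.2.** *If $1<\alpha\le2$, then $\sqrt{2/\alpha}\,N_\beta(u)\le\frac32K_\beta(u)$.*

**Proof.** We may assume that $K_\beta(u)=1$. By Fubini's theorem and the substitution $s=r/t$,
$$\int(|u|-r)_+^\beta d\mu=\int_r^\infty\Big[\int_{|u|\ge t}|u|^\beta d\mu\Big]\,d\Big(1-\frac rt\Big)^\beta\le\beta r^{2-\beta}\int_0^1(1-s)^{\beta-1}s^{\beta-2}ds .$$
Put $n=\beta-1\ge1$ and $\sigma(t)=\Gamma(t+1)\,t^{-t}$. The function $\sigma$ is log-concave, because
$$(\log\sigma)''(t)=\sum_{j\ge1}(t+j)^{-2}-1/t<0 .$$
Using also the duplication formula and the log-convexity of $\Gamma$, we obtain
$$N_\beta^{2n}\le\frac{\sigma(n+1)\,\sigma(n-1)}{\sigma(2n)}\le\frac{\sigma(n)^2}{\sigma(2n)}=\frac{\sqrt\pi\,\Gamma(n+1)}{\Gamma(n+\frac12)}\le\sqrt{\pi k},\qquad k=n+\tfrac12 .$$

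It remains to check that $\sqrt{\pi k}\le(9\alpha/8)^n$. Since $\log\alpha=\log(1+\frac1n)\ge\frac1k$, it suffices to show that
$$\log k+\frac1k\le2-\log\frac{9\pi}8+2k\log\frac98,\qquad k\ge\frac32 .\tag{4.3}$$
The right-hand side exceeds $0.737+0.235\,k$. The left-hand side is convex on $[\frac32,2]$ and concave on $[2,\infty)$. Its tangent line at $k=\frac83$ is
$$\log\tfrac83-\tfrac14+\tfrac{15}{64}\,k<0.731+0.235\,k .$$
This tangent dominates the left-hand side on $[2,\infty)$, and also at $k=\frac32$, where the two values are $1.082\ldots$ and $1.072\ldots$. By convexity, it does so on $[\frac32,2]$ as well, and (4.3) follows. ∎

## 5. A Two-Point Inequality

From now on, we write $g=f-1$, so that $T_\alpha=\int\varphi(g)\,d\mu$, where
$$\varphi(x)=\frac{(1+x)^\alpha-1-\alpha x}{\alpha-1},\qquad x\ge-1 .$$
For $\alpha=1$, this is understood as $(1+x)\log(1+x)-x$.

Let $S$ be a random variable with density $2(1-s)$ on $(0,1)$. It has mean $1/3$ and variance $1/18$. By Taylor's formula,
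$$\varphi(x)=\frac\alpha2\,x^2\,\mathbb E\,(1+Sx)^{\alpha-2}.\tag{5.1}$$
Hence, by Jensen's inequality,
$$\varphi(x)\ge\frac\alpha2\,x^2\Big(1+\frac x3\Big)^{\alpha-2},\qquad1\le\alpha\le2 .\tag{5.2}$$

The following lemma is Theorem 2.2 for densities with two values, $1+x$ and $1-y$. Its proof uses the variance of $S$, which is discarded in (5.2).

**Lemma 5.1.** *Let $1<\alpha<2$, $x>0$, $0<y\le1$, and $H=\frac{2xy}{x+y}$. Then*
$$\frac{\varphi(x)}x+\frac{\varphi(-y)}y\ge\frac\alpha2\,H^{2-\alpha}\big(x^{\alpha-1}+y^{\alpha-1}\big).\tag{5.3}$$

**Proof.** Put
$$a=2-\alpha,\quad A=x^{\alpha-1},\quad B=y^{\alpha-1},\quad\delta=\frac{x-y}{x+y},\quad U=HS-\delta .$$
We have $H/x=1-\delta$ and $H/y=1+\delta$. In particular, $H\le1+\delta$, so $|U|<1$. By (5.1),
$$\frac{\varphi(x)}x=\frac\alpha2H^aA\;\mathbb E(1+U)^{-a},\qquad\frac{\varphi(-y)}y=\frac\alpha2H^aB\;\mathbb E(1-U)^{-a}.$$
With $\psi(t)=(1+t)^{-a}-1$, the inequality (5.3) therefore becomes
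$$\mathbb E\,\big[A\psi(U)+B\psi(-U)\big]\ge0 .$$

For $|t|<1$, the Taylor and Jensen arguments used above give
$$\psi(t)\ge-at+\frac{a(a+1)}2\,t^2\Big(1+\frac t3\Big)^{-a-2}.$$
Since $(1+\frac t3)(1-\frac t3)\le1$, the arithmetic-geometric mean inequality yields
$$A\psi(t)+B\psi(-t)\ge-a(A-B)\,t+a(a+1)\sqrt{AB}\;t^2 .$$
Thus, writing $b=\mathbb EU=\frac H3-\delta$, it suffices to prove that
$$\frac{A-B}{\sqrt{AB}}\;b\le\mathbb EU^2 .\tag{5.4}$$

If $\delta\le0$, then $A\le B$ and $b>0$, so the left-hand side is non-positive. It is also non-positive if $\delta>0$ and $b\le0$.

In the remaining case, $0<3\delta<H\le1+\delta$, which forces $\delta<\frac12$. As $x>y$ and $\alpha-1<1$, we get
$$\frac{A-B}{\sqrt{AB}}\le\sqrt{\frac xy}-\sqrt{\frac yx}=\frac{2\delta}{\sqrt{1-\delta^2}}\le\frac4{\sqrt3}\,\delta .$$
On the other hand, $H=3(b+\delta)$, so
$$\mathbb EU^2=b^2+\frac{H^2}{18}=\frac32b^2+b\delta+\frac12\delta^2\ge(1+\sqrt3)\,b\delta .$$
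Since $4/\sqrt3<1+\sqrt3$, (5.4) follows. ∎

## 6. Proof of Theorems 2.1–2.2

The comparison of two divergences can be reduced to two-point spaces by the theorem of Harremoës and Vajda [12]. Since (2.4) involves three divergences, we use a direct reduction instead.

**Lemma 6.1.** *Let $\Theta$ be continuous on $I=[0,1]$ or $I=[0,\infty)$, with $\Theta(0)=0$. Suppose that $\Theta$ is concave to the left of some interior point $x_0$ and convex to the right of it. Let $X:E\to I$ and $\Theta(X)$ be integrable, with $m=\int X\,d\mu>0$. Then there is a positive $x\in I$ such that*
$$\frac mx\le\mu\{X>0\}\qquad\text{and}\qquad\int\Theta(X)\,d\mu\ge m\,\frac{\Theta(x)}x .$$

**Proof.** Put $\xi=\min(X/x_0,1)$ and $Z=\max(X,x_0)$. Then $\xi Z=X$, and concavity gives $\Theta(X)\ge\xi\,\Theta(Z)$.

Let $t=\int\xi\,d\mu\le\mu\{X>0\}$. Under the probability measure $\xi\,d\mu/t$, the function $Z$ has mean $x=m/t$ and takes values in the interval where $\Theta$ is convex. By Jensen's inequality, $\int\xi\,\Theta(Z)\,d\mu\ge t\,\Theta(x)$. ∎

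**Proof of Theorem 2.2.** We may assume that $\alpha<2$ and $\nu\ne\mu$. Put $m=\int g_+d\mu=\int g_-d\mu\in(0,1]$, so that $\|\nu-\mu\|_{\rm TV}=2m$. With $a=2-\alpha$ and $\lambda=\frac\alpha2(2m)^a$, define
$$\Theta_\pm(t)=\varphi(\pm t)-\lambda t^\alpha$$
on $[0,\infty)$ and $[0,1]$, respectively. Then
$$\Theta_\pm''(t)=\alpha t^{-a}\Big[\Big(\frac t{1\pm t}\Big)^a-(\alpha-1)\lambda\Big].$$
Since $s(1+s)<2s\le2^s$ for $0<s<1$, we have
$$0<(\alpha-1)\lambda\le\alpha(\alpha-1)\,2^{1-\alpha}<1 .$$
Hence each second derivative changes sign exactly once, from minus to plus.

Applied to $g_+$ and $g_-$, Lemma 6.1 provides $x>0$ and $0<y\le1$ such that $\frac mx+\frac my\le1$ and
$$T_\alpha-\lambda\chi_\alpha=\int\big[\Theta_+(g_+)+\Theta_-(g_-)\big]d\mu\ge m\Big[\frac{\varphi(x)}x+\frac{\varphi(-y)}y-\lambda\big(x^{\alpha-1}+y^{\alpha-1}\big)\Big].$$
The condition $\frac mx+\frac my\le1$ means that $2m\le H$, that is, $\lambda\le\frac\alpha2H^a$. By Lemma 5.1, the last expression is non-negative. This proves (2.4).

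For optimality, let $u=\pm1$ on two sets of measure $\frac12$, and take $f=1+\varepsilon u$. As $\varepsilon\downarrow0$,
$$\int u\,d\nu=\|\nu-\mu\|_{\rm TV}=\chi_\alpha^{1/\alpha}=\varepsilon,\qquad T_\alpha\sim\frac\alpha2\,\varepsilon^2 .\tag{6.1}$$
Thus $2/\alpha$ cannot be decreased. ∎

**Proof of Theorem 2.1.** Lemma 4.1 with $p=\beta$ and $h=|g|$, followed by (2.4), gives
$$\Big(\int w|g|\,d\mu\Big)^2\le N_\beta(w)^2\,\|\nu-\mu\|_{\rm TV}^{2-\alpha}\,\chi_\alpha\le\frac2\alpha\,N_\beta(w)^2\,T_\alpha .$$
The version with $\|w\|_{2\beta-2}$ follows from (2.2). Optimality follows from (6.1) with $w=1$.

Now suppose that $\|w(\nu-\mu)\|_{\rm TV}\le C\sqrt{T_\alpha}$ for all $\nu$. Taking for $\nu$ the normalized restriction of $\mu$ to $\{w\le R\}$ with $R$ large, we see that $\int_{w>R}w\,d\mu<\infty$. So $w$ is integrable, and for every density $f\in L^\alpha(\mu)$,
$$\int wf\,d\mu\le\|w\|_1+C\sqrt{T_\alpha}\le\big(\|w\|_1+C\sqrt{\beta-1}\,\big)\Big(\int f^\alpha d\mu\Big)^{1/2}.$$
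Since (4.1) is homogeneous in $h$, Lemma 4.1 gives $N_\beta(w)<\infty$. ∎

## 7. Proof of Theorem 2.3

**Upper bounds.** As $u$ has mean zero,
$$\Big|\int u\,d\nu\Big|\le\int|u|\,|g|\,d\mu .\tag{7.1}$$
Both upper bounds thus follow from Theorem 2.1 and Lemma 4.2. In the example (6.1), $N_\beta(u)=K_\beta(u)=1$ and $K=\sqrt{2/\alpha}$.

**Lower bounds.** For densities $f$ supported on $\{u>0\}$, (1.4) implies
$$\int u_+f\,d\mu\le K\sqrt{\beta-1}\,\Big(\int f^\alpha d\mu\Big)^{1/2}.$$
To verify (4.1) for $u_+$, it is enough to consider multiples of such densities. Hence $N_\beta(u_+)\le K\sqrt{\beta-1}$, and the same holds for $u_-$. By (2.1),
$$N_\beta(u)^{2\beta-2}\le N_\beta(u_+)^{2\beta-2}+N_\beta(u_-)^{2\beta-2}\le2\big(K\sqrt{\beta-1}\,\big)^{2\beta-2}.$$
Thus $K\ge c_\alpha N_\beta(u)\ge c_\alpha K_\beta(u)$.

**Optimality of $c_\alpha$.** Let $\alpha<2$, and take $u=1_A-1_B$ with disjoint sets of measure $\varepsilon$. By (2.2),
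$$K_\beta(u)^2=N_\beta(u)^2=(2\varepsilon)^{\alpha-1}.$$
Given $\nu$, let $x$ and $y$ be the averages of $g$ over $A$ and $B$. By symmetry, assume that $x\ge y$. Then $|\int u\,d\nu|=\varepsilon(x-y)$, while Jensen's inequality gives $T_\alpha\ge\varepsilon\,(\varphi(x)+\varphi(y))$.

By (5.1), the function $\kappa(t)=t^2/\varphi(t)$ is non-decreasing, with $\kappa(0)=2/\alpha$. Since $x\le1/\varepsilon$,
$$x\le\sqrt{\kappa(1/\varepsilon)\,\varphi(x)},\qquad-y\le\sqrt{\kappa(0)\,\varphi(y)}.$$
By Cauchy's inequality,
$$K^2\le\varepsilon\,\big(\kappa(1/\varepsilon)+2/\alpha\big)\sim(\alpha-1)\,\varepsilon^{\alpha-1}=c_\alpha^2\,(2\varepsilon)^{\alpha-1}\qquad(\varepsilon\to0).$$
So $c_\alpha$ cannot be increased in (2.5) or in (2.6). ∎

## 8. Proof of Theorem 2.4 (the case $\alpha\ge2$)

In view of (7.1), here and in the next section we only need to prove (2.7) and the lower bound in (2.8). We use the inequality $(1-1/\alpha)^{\alpha-2}\ge1/e$ and the standard formula
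$$I_u(t):=\int_0^tu^*(s)\,ds=\max\Big\{\int|u|h\,d\mu:\ 0\le h\le1,\ \int h\,d\mu=t\Big\}.\tag{8.1}$$

**Upper bound.** Put $L=L_\alpha(w)$ and
$$E_0=\{g>0\},\quad E_1=\{-1/\alpha\le g\le0\},\quad E_2=\{g<-1/\alpha\},\quad t_j=\int_{E_j}\varphi(g)\,d\mu .$$
By (5.1), $\varphi(g)\ge\frac\alpha2g^2$ on $E_0$ and $\varphi(g)\ge\frac\alpha{2e}g^2$ on $E_1$. By Cauchy's inequality, these sets contribute at most $L\sqrt{t_0}$ and $L\sqrt{et_1}$ to $\int w|g|\,d\mu$.

On $E_2$, convexity gives $\varphi(g)\ge\alpha|g|\,\varphi(-1/\alpha)\ge|g|/(2e)$. Hence $m=\int_{E_2}|g|\,d\mu$ satisfies $m\le2et_2$. We also have $m\le\int g_+d\mu\le\sqrt{2t_0/\alpha}$. Since $|g|\le1$ on $E_2$ and $I_w(t)/t$ is non-increasing,
$$\int_{E_2}w|g|\,d\mu\le I_w(m)\le L\max\{\sqrt m,\sqrt\alpha\,m\}\le L\big(\sqrt{2et_2}+\sqrt{2t_0}\,\big).$$
Adding the three contributions and using Cauchy's inequality, we obtain (2.7), because $(1+\sqrt2)^2+3e<16$.

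**Lower bound.** By (1.6), $K\ge\sqrt{2/\alpha}\,\|u\|_2$. Let $0\le h\le1$ be supported on one of the sets $\{u\ge0\}$, $\{u<0\}$, with $m=\int h\,d\mu\le1/\alpha$. For the density $f=(1-h)/(1-m)$,
$$T_\alpha\le\frac{(1-m)^{1-\alpha}-1}{\alpha-1}\le m\,(1-m)^{-\alpha}.$$
Therefore
$$\int|u|h\,d\mu=(1-m)\Big|\int u\,d\nu\Big|\le K\sqrt{m\,(1-m)^{2-\alpha}}\le K\sqrt{em}.$$
Splitting a general $h$ in (8.1) according to the sign of $u$, we get $I_u(t)\le K\sqrt{2et}\le3K\sqrt t$ for $t\le1/\alpha$. ∎

## 9. Proof of Theorem 2.4 (the case $1\le\alpha<2$)

**Lower bound.** Let $2\le p\le\beta$ be finite, and put $q=p/(p-1)\ge\alpha$. Since $T_\alpha\le T_q$, (1.4) holds for the order $q$ with the same $K$. Theorem 2.3 then gives
$$K\ge c_qN_p(u)\ge\frac{N_p(u)}{\sqrt{2(p-1)}} .$$
Thus $K\ge L_\alpha(u)/\sqrt2$.

**Upper bound.** Put $L=L_\alpha(w)$ and $n=\beta-1\in(1,\infty]$. For finite $k\in[1,n]$ and $h\ge0$, Lemma 4.1 with $p=k+1$ gives
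$$\int wh\,d\mu\le L\Big(\int h\,d\mu\Big)^{\frac12(1-\frac1k)}\Big(k\int h^{1+\frac1k}\,d\mu\Big)^{1/2}.\tag{9.1}$$
We will apply this on level sets of $f$, choosing $k$ of order $\min(\log f,n)$.

Let $J\ge1$ be the smallest integer with $2^J>n$. Put $E_0=\{f<4\}$ and
$$E_j=\{2^{2^j}\le f<2^{2^{j+1}}\},\quad k_j=2^j\quad(1\le j<J),\qquad E_J=\{f\ge2^{2^J}\},\quad k_J=n .$$
If $\alpha=1$, we take $J=\infty$ and omit the last set. In either case, $\sum_{j\ge1}1/k_j\le1$; for finite $J$ this follows from $n\ge2^{J-1}$. As before, write $t_j=\int_{E_j}\varphi(g)\,d\mu$.

On $E_0$, (5.2) gives $g^2\le4\varphi(g)$. Since $\|w\|_2\le L$,
$$\int_{E_0}w|g|\,d\mu\le2L\sqrt{t_0}.\tag{9.2}$$

We claim that, for $j\ge1$,
$$k_j\,g^{1+1/k_j}\le\frac4{\log2}\,\varphi(g)\qquad\text{on }E_j .\tag{9.3}$$
As $\varphi'$ is concave and $\varphi'(0)=0$, we have $g\varphi'(g)\le2\varphi(g)$ for $g\ge0$. Put $s=f^{1/k_j}$, so that the left-hand side of (9.3) is at most $k_jgs$.

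If $j<J$, then $2\le s\le4$, so $s\le\frac2{\log2}\log s$. Together with $\log f\le\varphi'(g)$, this proves (9.3). If $j=J$, then $s\ge2$ and $\varphi'(g)=\alpha n(s-1)\ge ns/2$. Hence $ngs\le4\varphi(g)$, and (9.3) holds again.

The numbers $m_j=\int_{E_j}g\,d\mu$, $j\ge1$, have sum at most 1. By Young's inequality,
$$\sum_{j\ge1}m_j^{1-1/k_j}\le\sum_{j\ge1}\Big(m_j+\frac1{k_j}\Big)\le2 .$$
Now apply (9.1) with $h=g1_{E_j}$ and $k=k_j$, and use (9.2)–(9.3). By Cauchy's inequality,
$$\int w|g|\,d\mu\le2L\sqrt{t_0}+L\sum_{j\ge1}\Big(\frac4{\log2}\,m_j^{1-1/k_j}\,t_j\Big)^{1/2}\le L\Big(4+\frac8{\log2}\Big)^{1/2}\sqrt{T_\alpha}.$$
Since $4+8/\log2<16$, this proves (2.7). ∎

## 10. Weights in $L^\beta$. Proof of Theorem 2.5

The supremum of $\|w(\nu-\mu)\|_{\rm TV}$ over $\|w\|_\beta\le1$ equals $\chi_\alpha^{1/\alpha}$. So all the claims are statements about $\chi_\alpha$. Put $\tau=(\alpha-1)T_\alpha=\int f^\alpha d\mu-1$.

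**a)** We combine a Taylor bound with Hölder's inequality, in the manner of Cáceres, Carrillo and Dolbeault [9]. Let $h=1+g/3$ and $s=(2T_\alpha/\alpha)^{\alpha/2}$. By convexity, $\int h^\alpha d\mu\le1+\tau/3$. Hence, by (5.2),
$$\chi_\alpha\le\Big(\int g^2h^{\alpha-2}d\mu\Big)^{\alpha/2}\Big(\int h^\alpha d\mu\Big)^{1-\alpha/2}\le s\Big(1+\frac\tau3\Big)^{1-\alpha/2}.\tag{10.1}$$
If $s\le6$, this is at most $s+s\tau/6\le s+\tau$. If $s>6$, we use instead
$$\chi_\alpha\le\int(f^\alpha+1)\,d\mu=\tau+2\le s+\tau .$$
This proves (2.9).

Since $1+\tau/3\le\alpha\max(1,T_\alpha)$, (10.1) also gives $\chi_\alpha^{2/\alpha}\le2\max\{T_\alpha,T_\alpha^{2/\alpha}\}$. This is (1.3) with the constant $\sqrt2$.

For $\alpha<2$, the example (6.1) shows that the first coefficient in (2.9) cannot be decreased. Letting $\alpha\to1$, it also shows that $\sqrt2$ is optimal. For the second coefficient, take $f=1_A/\mu(A)$ with $\mu(A)\to0$. Then
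$$\chi_\alpha\sim\mu(A)^{1-\alpha}\sim\tau\to\infty,\tag{10.2}$$
while $s=o(\tau)$.

**b)** For $x\ge0$, comparing second derivatives gives $(\alpha-1)\varphi(x)\ge x^\alpha$. By (5.1), the function $\varphi(x)/x^2$ is non-decreasing, and it equals 1 at $x=-1$. So $\varphi(x)\ge x^2\ge|x|^\alpha$ on $[-1,0]$. Integrating, we get $\chi_\alpha\le(\alpha-1)T_\alpha$, which is (2.10). The relation (10.2) holds for every $\alpha>1$ and shows that the constant is optimal. ∎

## References

[1] R. Agrawal, T. Horel. Optimal bounds between $f$-divergences and integral probability metrics. J. Mach. Learn. Res. 22 (2021); arXiv:2006.05973.

[2] G. Beretta, T. Cesari, R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744 (2026).

[3] J. Bergh, J. Löfström. Interpolation Spaces. An Introduction. Springer, 1976.

[4] S. G. Bobkov, G. P. Chistyakov, F. Götze. Rényi divergence and the central limit theorem. Ann. Probab. 47 (2019), 270–323.

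[5] S. G. Bobkov, Y. Ding. Optimal transport and Rényi informational divergence. Electron. Commun. Probab. 20 (2015), no. 4, 1–12.

[6] S. G. Bobkov, D. Duggal. Weighted CKP inequalities involving Rényi divergence powers. arXiv:2510.26002 (2025).

[7] S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163 (1999), 1–28.

[8] F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse Math. (6) 14 (2005), 331–352.

[9] M. J. Cáceres, J. A. Carrillo, J. Dolbeault. Nonlinear stability in $L^p$ for a confined system of charged particles. SIAM J. Math. Anal. 34 (2002), 478–494.

[10] J. C. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. Ann. Statist. 49 (2021), 1378–1406.

[11] G. L. Gilardoni. On Pinsker's and Vajda's type inequalities for Csiszár's $f$-divergences. IEEE Trans. Inform. Theory 56 (2010), 5377–5386.

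[12] P. Harremoës, I. Vajda. On pairs of $f$-divergences and their joint range. IEEE Trans. Inform. Theory 57 (2011), 3230–3235.

[13] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. Ann. Probab. 44 (2016), 867–882.

[14] C. Villani. Topics in Optimal Transportation. Amer. Math. Soc., 2003.
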